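# Optimal-Rate First-Order Algorithms for Unregularized Bi-Level Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bi-level reinforcement learning (RL) in which an upper-level variable sets the reward of a finite Markov decision process (MDP), and the upper-level loss is evaluated at the exact, unregularized optimal policy. The best known sample complexity for making the squared hyper-gradient at most $\epsilon$ is $\widetilde O(\epsilon^{-10})$. We show that the conditions behind this bound force the optimal policy to be the same for every upper-level decision. We replace them by a weaker margin condition that lets the policy switch. Under this condition, a polynomial-time Hessian-free algorithm needs $\widetilde O(\epsilon^{-3/2})$ samples whenever the bi-level objective is continuously differentiable.

In general the objective is discontinuous and may have no point of small gradient. For this case, a second algorithm finds a point whose squared descent slope at radius $\Theta(\sqrt\epsilon)$ is at most $\epsilon$. It uses $\widetilde O(\epsilon^{-2}+N^3\epsilon^{-3/2})$ samples, where $N$ is the number of smooth pieces. Lower bounds show that the exponents $3/2$ and $2$ are optimal under our assumptions.

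| | Lower-level response | Abrupt policy switches | Model-free | Sample complexity |
|---|---|---|---|---|
| Gaur et al. (2025) | Regularized | – | ✓ | $\widetilde O(\epsilon^{-3})$ |
| Saxena et al. (2026); Gaur et al. (2026) | Regularized | – | ✓ | $\widetilde O(\epsilon^{-2})$ |
| Saxena and Aggarwal (2026) | Output of a fixed learner | – | ✓ | $\widetilde O(\epsilon^{-8})$ |
| Zeng et al. (2026) | Exact | ✗ | ✓ | $\widetilde O(\epsilon^{-10})$ |
| **Theorem 1** | **Exact** | **If the objective is $C^1$** | ✗ | $\widetilde O(\epsilon^{-3/2})$ |
| **Theorem 2** | **Exact** | **✓** | ✗ | $\widetilde O(\epsilon^{-2}+N^3\epsilon^{-3/2})$ |

*Table 1: Guarantees for bi-level RL. Accuracy is the squared gradient norm, except in the last row, which uses the squared slope (3).*

## 1 INTRODUCTION

In bi-level RL, a controller chooses a reward, an agent responds with an optimal policy, and the controller is judged by that response. Reward shaping, inverse RL, incentive design and learning from human feedback all have this form.

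Most finite-sample analyses smooth the response first. They either regularize the agent's objective or replace the optimal policy by the output of a fixed learner. Both choices change the problem. Zeng, Bhatt, Ganesh and Koppel (2026) address the original problem by letting an entropy regularizer decay. Their main theorem gives the rate $\widetilde O(k^{-1/10})$ after $k$ samples, under an invertible-Hessian assumption and a Polyak–Łojasiewicz (PL) assumption.

Besides the slow rate, this result has a limit of scope. The exact response takes only finitely many values, so conditions that make it continuous also make it constant. The case in which the controller can change the agent's behavior has therefore remained open.

We work directly with this finite structure. The bi-level objective consists of smooth pieces, one for each set of optimal actions. Two difficulties arise. First, samples cannot distinguish tied actions from nearly tied ones, although the two can give very different responses. We certify exact ties by examining the *gradients* of the action gaps. Second, crossing between pieces changes the loss by an unknown jump, and estimating it at every step is costly. We design a search that estimates no jump until the very end.

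**Main Contributions**

- We introduce a margin condition. It follows from the regularity used by Zeng et al. (2026). It also holds for all affine rewards on compact convex sets and for generic smooth rewards on a ball (Proposition 1).
- For the same objective and criterion as Zeng et al., we reduce the sample complexity from $\widetilde O(\epsilon^{-10})$ to $\widetilde O(\epsilon^{-3/2})$, of which only $\widetilde O(\epsilon^{-1})$ are transitions. No Hessian, PL or ergodicity assumption is used (Theorem 1).
- We give what is, to our knowledge, the first finite-sample guarantee of local optimality for the discontinuous objective (Theorem 2).
- We show that both exponents are optimal, and that no uniform bound is possible if the margin condition is dropped (Theorem 3).

### 1.1 Related Work

Penalty methods (Kwon et al., 2023) led to first-order algorithms for regularized bi-level RL (Gaur et al., 2025). The best bound we know in that setting is $\widetilde O(\epsilon^{-2})$ (Saxena et al., 2026; Gaur et al., 2026). Saxena and Aggarwal (2026) instead optimize the expected loss of an approximate response. These works allow function approximation, which we do not, but their guarantees do not concern the exact response.

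Chen et al. (2024) show that bi-level objectives can be intractable without lower-level strong convexity. Bai et al. (2021) identify near-ties as a statistical obstacle in Stackelberg games. Wu et al. (2024) obtain robust reward designs from interior points of best-response regions, an idea close to our margin condition.

Several of our tools have precedents. The gradient tracker is SPIDER (Fang et al., 2018), combined with the majority rule of Nemirovski and Yudin (1983). Lemma 5 is an isolation argument in the spirit of Klivans and Spielman (2001). Raising the score of a state where a search stalls goes back to Korf (1990). Saxena and Aggarwal (2026) also estimate loss differences by a line integral.

## 2 FORMULATION

We follow the formulation of Zeng et al. (2026). The MDP has finite spaces $\mathcal S,\mathcal A$, an unknown kernel $\mathcal P$, a discount $\gamma\in(0,1)$, an initial distribution $\rho$, and rewards $r_x(s,a)\in[0,1]$. The variable $x$ lies in a closed convex set $X\subseteq\mathbb R^d$ with nonempty interior. Zeng et al. take $X=\mathbb R^d$. We write $m=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$.

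Let $V^{x,\pi},Q^{x,\pi}$ be the value functions of a policy $\pi$, and let $V^{x,\star},Q^{x,\star}$ be the optimal ones. Among the maximizers of $\mathbb E_{s\sim\rho}V^{x,\pi}(s)$, let $\pi^\star(x)$ be the one with the largest expected discounted entropy. The problem is

$$\min_{x\in X}\ \Phi(x)\triangleq f(x,\pi^\star(x)).\tag{1}$$

A *sample* is either one transition or one draw $\xi$ for the stochastic gradients $\widetilde\nabla f(x,\pi,\xi)$. Transitions come from a single trajectory that restarts from $\rho$ with probability $1-\gamma$ after each step. The controller can evaluate $r_x$ and $\nabla r_x$.

**Assumption 1 (Exploration).** $\rho(s)\ge\rho_{\min}>0$ for all $s$.

### 2.1 Piecewise Structure

For a pair $i=(s,a)$, define the gap, the set of optimal pairs and the margin by

$$\Delta_x(i)=V^{x,\star}(s)-Q^{x,\star}(s,a),\qquad Z(x)=\{i:\Delta_x(i)=0\},\qquad \operatorname{mar}(x)=\min_{i\notin Z(x)}\Delta_x(i),$$

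with $\min\emptyset=\infty$. A *pattern* is a set $Z\subseteq\mathcal S\times\mathcal A$ with at least one action in every state. Each pattern defines a policy $\pi_Z$ through

$$W_Z(s)=\log\sum_{a:(s,a)\in Z}e^{\gamma(\mathcal PW_Z)(s,a)},\qquad \pi_Z(a|s)=\mathbf 1_Z(s,a)\,e^{\gamma(\mathcal PW_Z)(s,a)-W_Z(s)}.\tag{2}$$

We call $x$ *stable* if $Z(\cdot)$ is constant on a neighborhood of $x$ in $X$. Stable points may have tied actions.

**Lemma 1.** *Under Assumption 1, $\pi^\star(x)=\pi_{Z(x)}$. If $r_x$ is continuous in $x$, the stable points are open and dense in $X$.*

Thus $\Phi$ agrees with $f(\cdot,\pi_{Z(x)})$ near each stable point $x$, and it may jump elsewhere. We let $N\le2^m$ bound the number of patterns of stable points.

Appendix B.3 gives a two-state problem with $|\Phi'|\ge1/2$ wherever $\Phi'$ exists. To cover such problems we use the *slope at radius* $\delta$:

$$\mathcal G_\delta(x)\triangleq\frac1\delta\sup\big\{[\Phi(x)-\Phi(y)]_+:\ y\text{ stable},\ \|y-x\|\le\delta\big\}.\tag{3}$$

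The competitor $y$ may induce any policy. Only a nowhere dense switching set is excluded. If $\Phi$ is $L$-smooth on $\mathbb R^d$, Taylor's theorem gives $|\mathcal G_\delta(x)-\|\nabla\Phi(x)\||\le L\delta/2$, so the slope extends the usual criterion.

**Remark 1.** Regularization can mislead even when $\Phi$ is smooth. Take one state with rewards $(1+\tanh x)/2$ and $1/2$, and let $w$ be the probability of the first action. Set
$$f=\sqrt{1+(x-1)^2}+w^2(1-w)^2(1-2w)^2.$$
The exact response has $w\in\{0,\frac12,1\}$, so $\Phi(x)=\sqrt{1+(x-1)^2}$. With entropy weight $\tau$, the response passes through $w=\frac14,\frac12,\frac34$ within $O(\tau)$ of the origin. For every small $\tau$, the regularized objective therefore has a local minimum there, although $|\Phi'(0)|=1/\sqrt2$.

## 3 ALGORITHM DEVELOPMENT

Both algorithms use an empirical model to identify pieces and a variance-reduced estimator to follow them. With $L,B,\kappa\ge1$ from Section 4, set

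$$\sigma=\frac1{16H\kappa},\qquad K=\frac{2HL}\sigma,\qquad \Gamma=\frac{256m^4HLK^2}{\sigma^2}.$$

The radius $\delta$ and the tolerance $\eta$ will always satisfy

$$8HL\delta^2\le\eta\le\delta/\Gamma.\tag{4}$$

The parameter $p\in(0,1)$ is a failure probability.

### 3.1 Preliminaries – Certificates and Gradient Tracking

**Model.** Run the trajectory with uniformly random actions. From the transitions that immediately follow restarts, form the empirical kernel $\widehat{\mathcal P}$, with the sample size given in Appendix D.2. Hats denote quantities computed from $\widehat{\mathcal P}$.

**Certificates.** Let $c_x^\pi(s,a)=V^{x,\pi}(s)-Q^{x,\pi}(s,a)$. We write $c_x^Z$ when $\pi$ is uniform on $Z$. Define the linear model $\ell_i(u)=\hat c^Z_x(i)+\langle\nabla\hat c_x^Z(i),u\rangle$.

If $\|\nabla\hat c^Z_x(i)\|>\sigma/2$ for some $i\in Z$, set $U(x,Z)=\emptyset$. Otherwise set

$$U(x,Z)=\big\{u:\ \|u\|\le2\delta,\ x+u\in X,\ \ |\ell_i(u)|\le\eta\ \ \forall i\in Z,\ \ \ell_i(u)\ge3K\eta\ \ \forall i\notin Z\big\}.$$

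This set is convex and compact. Lemma 4 shows that $u\in U(x,Z)$ certifies $Z(x+u)=Z$ in the *true* MDP.

**Tracker.** Let $F_Z(x)=f(x,\hat\pi_Z)$. The tracker has an accuracy $\alpha$ and follows adaptively chosen points $z_0,\dots,z_\Lambda\in X$ with $\|z_j-z_{j-1}\|\le\alpha/L$. Put $q=\lceil L/\alpha\rceil$ and $n=\lceil m+\log((\Lambda+1)/p)\rceil$. Maintain $n$ copies of the following estimator. Each copy has its own draws, which are shared across patterns.

- If $q$ divides $j$, average $\widetilde\nabla_xf(z_j,\hat\pi_Z,\xi)$ over $600q^2$ fresh draws.
- Otherwise, add to the previous estimate the average of $\widetilde\nabla_xf(z_j,\hat\pi_Z,\xi)-\widetilde\nabla_xf(z_{j-1},\hat\pi_Z,\xi)$ over $600q$ fresh draws.

The output $g(Z)$ is a copy lying within $2\alpha/3$ of more than half of the copies, or any copy if there is none. Draws are stored, so $g(Z)$ is computed only for the patterns that are requested. We write $g_k(Z)$ for the output at $x_k$.

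### 3.2 Certified Descent

When $\Phi$ is smooth, any piece that occurs near $x_k$ has almost the right gradient. A random perturbation finds one.

> **Algorithm 1 (Certified descent, $X=\mathbb R^d$).**
> Set $\delta=\frac{\sqrt\epsilon}{8HL\Gamma}$, $\eta=\frac\delta\Gamma$, $\alpha=\frac{\sqrt\epsilon}8$ and $\Lambda=T=\lceil20LB/\epsilon\rceil$. Build the model. For $k=0,\dots,T-1$:
>
> 1. Choose at most $m$ orthonormal vectors whose span contains every $\nabla r_{x_k}(i)$. Draw $u$ in this span with independent coordinates uniform on $[-\delta/\sqrt m,\delta/\sqrt m]$.
> 2. Set $Z=\{i:\widehat\Delta_{x_k+u}(i)\le\eta\}$. If $u\notin U(x_k,Z)$, go back to step 1. After $\lceil\log_2(T/p)\rceil$ failed trials in this iteration, return $x_k$.
> 3. If $\|g_k(Z)\|\le\frac34\sqrt\epsilon$, return $x_k$. Otherwise set $x_{k+1}=x_k-\frac\alpha L\,g_k(Z)/\|g_k(Z)\|$.
>
> If the loop ends, return $x_T$.

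### 3.3 Search Across Jumps

In the discontinuous case we keep a score $h(Z)$ as a stand-in for $F_Z(x_k)$. Integrating gradients reveals how a score should change, but not its correct level. When the search stalls, we raise the score of the current pattern. If the stall was unjustified, some other pattern must have a larger score error, so the raise moves the errors closer together. This forces a sizable fraction of the stalls to be justified.

> **Algorithm 2 (Search across jumps).**
> Given $\epsilon$ and $\delta$, set $\theta=\frac{\delta\sqrt\epsilon}{10}$, $\eta=\frac\theta{L\Gamma}$, $\alpha=\frac{\sqrt\epsilon}{720N}$, $T=\lceil\frac{24NB}\theta\rceil$, $I=\lceil\frac{2L\delta}\alpha\rceil$ and $\Lambda=TI$. Build the model. Find a pattern $Z_0$ and $u\in U(x_0,Z_0)$, replace $x_0$ by $x_0+u$, and set $h_0\equiv0$. For $k=0,\dots,T-1$:
>
> 1. Minimize $h_k(Z)+\langle g_k(Z),u\rangle$ over all $Z$ and $u\in U(x_k,Z)$. Call the minimum $v_k$ and a minimizer $(Z',u)$.
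> 2. **Move** if $v_k\le h_k(Z_k)-2\theta$. Set $(x_{k+1},Z_{k+1})=(x_k+u,Z')$. Advance the tracker in $I$ steps of $u/I$. Before each step, add $\langle g(Z),u/I\rangle$ to the score of every $Z$.
> 3. **Stall** otherwise. Keep $(x_k,Z_k)$ and add $\theta$ to the score of $Z_k$ only.
>
> **Selection.** Draw $\lceil4N\log(1/p)\rceil$ indices $k$ independently and uniformly. For each of them and each $Z$ with $U(x_k,Z)\neq\emptyset$, compute an estimate $D_k(Z)$ of $F_{Z_k}(x_k)-F_Z(x_k)$ as in Appendix B.2. Return the sampled $x_k$ with the smallest
> $$\widehat\Psi_k=\max_{Z,\ u\in U(x_k,Z)}\big[D_k(Z)-\langle g_k(Z),u\rangle\big].$$

If all the sets $U$ are ever empty, the algorithm returns its current point. This does not happen when the model is accurate.

## 4 CONVERGENCE ANALYSIS

We first state the remaining assumptions.

**Assumption 2 (Reward).** Each map $x\mapsto r_x(i)$ is $L$-Lipschitz and has an $L$-Lipschitz gradient.

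**Assumption 3 (Upper level).** The loss $f$ is nonnegative and $C^1$, $\max_\pi f(x_0,\pi)\le B$, and $\nabla_xf$ is $L$-Lipschitz in $\pi$. The draws $\xi$ are i.i.d. The estimate $\widetilde\nabla_xf$ is unbiased, has variance at most $L^2$, and satisfies
$$\mathbb E\|\widetilde\nabla_xf(x,\pi,\xi)-\widetilde\nabla_xf(x',\pi,\xi)\|^2\le L^2\|x-x'\|^2.$$

**Assumption 4 (Margin).** For every stable $x$ and every $t\in(0,1/\kappa]$, there is a stable $y$ with $Z(y)=Z(x)$, $\operatorname{mar}(y)\ge t$ and $\|y-x\|\le\kappa t$.

**Assumption 5 (Needed only for Algorithm 2).** We have $\|\nabla_xf\|\le L$, and $\widetilde\nabla_\pi f$ is unbiased with second moment at most $L^2$.

Assumptions 1, 2, 3 and 5 follow from Assumptions 1, 3 and 4 of Zeng et al. (2026). Our Assumption 4 replaces their Hessian and PL assumptions.

Their Hessian assumption cannot hold literally, because a softmax policy is unchanged when all logits of a state are shifted. For a meaningful comparison we use the consequence on which their proof relies. Their Lemma 8 states that the entropy-regularized optimal policy satisfies $\|\pi^\star_\tau(x)-\pi^\star(x)\|\le L_\star\tau$ for all $x$ and $\tau$. This implies case (a) below.

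**Proposition 1.** *Under Assumptions 1 and 2, Assumption 4 holds for some finite $\kappa$ in each of the following cases.*

*(a) $\sup_x\|\pi_\tau^\star(x)-\pi^\star(x)\|\to0$ as $\tau\to0$. In this case $\pi^\star$ is constant, so $N=1$ and $\Phi=f(\cdot,\pi^\star)$.*

*(b) $X$ is compact, and $r_x$ is affine in $x$ up to a term common to all pairs.*

*(c) $X$ is a closed ball and $r_x=\bar r_x+b$, where $\bar r$ is any $C^\infty$ family and $b\in\mathbb R^m$ lies outside a null set.*

Case (b) includes, after rescaling, the GridWorld reward $-\|s-x\|^2$ of Zeng et al. with the goal confined to the square. That problem has policy switches, so case (a) excludes it.

Below, $\widetilde O$ hides logarithms and polynomial factors in $m,H,L,B,\kappa,1/\rho_{\min}$. It hides no dependence on $d$ and no power of $N$.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $X=\mathbb R^d$, and $\Phi$ is continuously differentiable. For $\epsilon\in(0,1]$ and $p$ as in Appendix B.1, Algorithm 1 returns $\hat x$ with*
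$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le2\epsilon.$$
*It uses $\widetilde O(\epsilon^{-1})$ transitions, $\widetilde O(\epsilon^{-3/2})$ draws of $\xi$, and polynomial time. If it is run with $\epsilon=1,\frac12,\frac14,\dots$, each time for its full budget, then the latest output $\bar x_k$ after $k$ samples satisfies*
$$\mathbb E\|\nabla\Phi(\bar x_k)\|^2\le\widetilde O(k^{-2/3}).$$

By Proposition 1(a), this improves the rate $\widetilde O(k^{-1/10})$ in Theorem 1 of Zeng et al. under weaker hypotheses. The bound holds for a specified output, whereas theirs holds for the best iterate. In their regime only one pattern is requested, so each draw costs at most two gradient evaluations. In general it costs at most $2N$. Unlike their actor-critic method, ours stores a model and uses mini-batches.

The next result does not require $\Phi$ to be continuous.

**Theorem 2.** *Suppose Assumptions 1–5 hold. Let $\epsilon\in(0,1]$ and $0<\delta\le\sqrt\epsilon/(80HL^2\Gamma)$. With probability at least $1-4p$, Algorithm 2 returns a stable point $\hat x$, together with its exact pattern $Z(\hat x)$, such that*
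$$\mathcal G_\delta(\hat x)^2\le\epsilon.$$
*It uses $\widetilde O(\delta^{-2}\epsilon^{-1}+N^3\delta^{-1}\epsilon^{-1})$ samples. At the largest allowed radius this is $\widetilde O(\epsilon^{-2}+N^3\epsilon^{-3/2})$.*

The number of pieces enters only the lower-order term. Remark 2 gives a variant that uses $\widetilde O(\epsilon^{-3})$ samples regardless of $N$. Algorithm 2 may solve $2^m$ convex programs per round, and part (c) below shows that exponential worst-case time is unavoidable.

If rewards and their gradients are seen only at visited pairs, reading them at one point $x$ costs $\widetilde O(1)$ transitions. The total sample bounds in both theorems are then unchanged.

**Theorem 3 (Lower bounds).**

*(a) Consider algorithms that evaluate each draw $\xi$ at a bounded number of values of $x$, chosen before the draw, as ours do. In sufficiently high dimension, the guarantee of Theorem 1 requires $\Omega(\epsilon^{-3/2})$ draws.*

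*(b) Let $\delta,\sqrt\epsilon\le1/10$. Achieving $\mathcal G_\delta^2\le\epsilon$ with probability $2/3$ requires $\Omega(\delta^{-2}\epsilon^{-1})$ transitions even if $f$ is known. It requires $\Omega(\delta^{-2}\epsilon^{-1})$ draws even if $\mathcal P$ is known. Both bounds hold under Assumptions 1–5 with $d=1$, $m=4$ and absolute constants.*

*(c) The same goal can require $\Omega(N)$ gradient evaluations, where $N=2^{|\mathcal S|}$ and all other parameters are polynomial in $|\mathcal S|$. This holds even with exact gradients and known $\mathcal P$.*

*(d) Even when $\pi^\star$ is constant, achieving $\|\nabla\Phi\|\le1/2$ with probability $2/3$ can require $\Omega(\kappa^2)$ transitions.*

Part (a) is a direct consequence of Arjevani et al. (2023). It concerns the mean-square conditions of Assumption 3. We do not claim it under the stronger almost-sure conditions of Zeng et al.

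## 5 CONCLUSION & FUTURE WORK

Unregularized bi-level RL can be solved at the single-level rate $\epsilon^{-3/2}$ when its objective is smooth. For a fixed number of pieces, the optimal rate becomes $\epsilon^{-2}$ when the objective jumps. Two questions remain: whether model-free methods attain these rates, and whether the factor $N^3$ can be removed without losing the exponent 2.

## Appendix A: Notation and Technical Lemmas

We have $c_x^\pi=M_\pi r_x$ for a matrix $M_\pi$ that does not depend on $x$. It satisfies $M_\pi\mathbf 1=0$, and its largest absolute row sum satisfies $\|M_\pi\|_\infty\le2H$. Hence each $c^\pi_x(i)$ is $2HL$-Lipschitz in $x$ and has a $2HL$-Lipschitz gradient.

The performance difference identity reads

$$V^{x,\pi'}-V^{x,\pi}=-(\mathrm{Id}-\gamma P^{\pi'})^{-1}\bar c,\qquad\bar c(s)=\sum_a\pi'(a|s)\,c_x^\pi(s,a).\tag{5}$$

Taking $\pi'$ optimal and using $Q^{x,\star}\ge Q^{x,\pi}$ gives, for $\beta\ge0$,

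$$c_x^\pi\ge-\beta\quad\Longrightarrow\quad\Delta_x\le c_x^\pi+H\beta.\tag{6}$$

By (5), if $c^\pi_x\ge0$ or $\pi$ is supported on $Z(x)$, then $\pi$ is optimal and $c_x^\pi=\Delta_x$.

Condition (4) implies $\delta\le1/(8HL\Gamma)$, and therefore

$$5HL\delta\le\sigma/2,\qquad4K\eta\le\sigma^2/(HL),\qquad4K\kappa\eta\le\delta\le1.\tag{7}$$

The following lemmas hold under Assumptions 1–4 and condition (4). They are proved in Appendix D.

**Lemma 2 (Model).** *After $\widetilde O(\eta^{-2})$ transitions, the following event $\mathcal E$ has probability at least $1-p$. For all $\pi$, $x$ and $Z$,*
$$\|\widehat M_\pi-M_\pi\|_\infty\le\eta/4,\qquad\|\widehat\Delta_x-\Delta_x\|_\infty\le\eta/4,\qquad\|\hat\pi_Z-\pi_Z\|\le\eta.$$

**Lemma 3 (Flat near-ties are exact ties).** *Let $y\in X$ and $0<\beta\le\sigma^2/(HL)$. Suppose $c_y^\pi\ge-\beta$, and $\|\nabla c_y^\pi(i)\|\le\sigma$ whenever $c_y^\pi(i)<K\beta$. Then every $i$ with $c_y^\pi(i)\le\beta$ has $\Delta_z(i)=0$ for all $z\in X$ near $y$.*

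**Lemma 4 (Certificates).** *On $\mathcal E$, the following hold for every $x\in X$.*

*(a) If $u\in U(x,Z)$, then $x+u$ is stable and $Z(x+u)=Z$.*

*(b) If $y$ is stable, $\|y-x\|\le2\delta$ and $\operatorname{mar}(y)\ge4K\eta$, then $y-x\in U(x,Z(y))$.*

*(c) If $y$ is stable and $\|y-x\|\le\delta$, then some $u\in U(x,Z(y))$ has $\|x+u-y\|\le4K\kappa\eta$. In particular, some $U(x,Z)$ is nonempty.*

**Lemma 5 (Isolation).** *On $\mathcal E$, each trial in steps 1–2 of Algorithm 1 succeeds with conditional probability at least $1/2$.*

**Lemma 6 (Tracker).** *The tracker uses $O(n(q^2+q\Lambda))$ draws. With probability at least $1-p$, its output at $z_j$ is within $\alpha$ of $\nabla F_Z(z_j)$ for all $j$ and all patterns $Z$.*

**Lemma 7.** *If $\Phi$ is $C^1$ on $\mathbb R^d$, then $\nabla\Phi$ is $L$-Lipschitz.*

## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 1

The parameters of Algorithm 1 satisfy (4). Put $R=\sqrt{2LB}+T\alpha$ and $p=\epsilon/(3R^2)$. By Lemmas 2, 5 and 6, with probability at least $1-3p$ the event $\mathcal E$ holds, no iteration exhausts its trials, and the tracker is accurate. We first work on this event.

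Let $(Z,u)$ be accepted in iteration $k$, and put $y=x_k+u$. Lemma 4(a) gives $\nabla\Phi(y)=\nabla_xf(y,\pi_Z)$. Since $\|u\|\le\delta$, Lemmas 2, 6 and 7 give
$$\|g_k(Z)-\nabla\Phi(x_k)\|\le\alpha+L\eta+2L\delta\le\sqrt\epsilon/4.$$
If the algorithm stops in step 3, then $\|\nabla\Phi(x_k)\|\le\sqrt\epsilon$. Otherwise $\langle\nabla\Phi(x_k),g_k(Z)/\|g_k(Z)\|\rangle\ge\sqrt\epsilon/2$, and smoothness gives
$$\Phi(x_k)-\Phi(x_{k+1})\ge\frac{\alpha\sqrt\epsilon}{2L}-\frac{\alpha^2}{2L}=\frac{7\epsilon}{128L}>\frac\epsilon{20L}.$$
Since $\Phi\ge0$ and $\Phi(x_0)\le B$, this cannot happen $T$ times. So the algorithm stops in step 3.

On every outcome, $\|\hat x-x_0\|\le T\alpha/L$. A nonnegative $L$-smooth function satisfies $\|\nabla\Phi(x_0)\|^2\le2L\Phi(x_0)$, so $\|\nabla\Phi(\hat x)\|\le R$ always. Therefore
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon+3pR^2=2\epsilon.$$

The model uses $\widetilde O(\eta^{-2})=\widetilde O(\epsilon^{-1})$ transitions. The tracker has $q=O(L/\sqrt\epsilon)$ and uses $O(nL^2B\epsilon^{-3/2})$ draws. Each trial solves one known MDP and checks explicit inequalities. Each iteration also computes one policy $\hat\pi_Z$ and makes at most one pass over the stored draws. The running time is therefore polynomial.

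Finally, the budgets for $\epsilon=2^{-j}$ grow geometrically. The last run completed within $k$ samples thus has $\epsilon=\widetilde O(k^{-2/3})$. Before the first run ends, we report $x_0$. ∎

### B.2 Proof of Theorem 2

The restriction on $\delta$ ensures (4). We work on the events of Lemmas 2 and 6. By Lemma 4(a), every $x_k$ is stable and $Z(x_k)=Z_k$. For $u\in U(x_k,Z)$, smoothness gives

$$|F_Z(x_k+u)-F_Z(x_k)-\langle g_k(Z),u\rangle|\le2\delta\alpha+2L\delta^2\le\theta/2.\tag{8}$$

Define the best certified improvement
$$\Psi_k=F_{Z_k}(x_k)-\min_{Z,\ u\in U(x_k,Z)}F_Z(x_k+u).$$
The main step is the following proposition, proved in Appendix C.2.

**Proposition 2.** *On these events, at least $T/(4N)$ indices $k<T$ have $\Psi_k\le4\theta$.*

**The improvement controls the slope.** Let $y$ be stable with $\|y-x_k\|\le\delta$, and take $u$ from Lemma 4(c). By Assumption 5, $f$ is $L$-Lipschitz in each argument. Hence
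$$F_{Z(y)}(x_k+u)\le\Phi(y)+(4K\kappa+1)L\eta,\qquad F_{Z_k}(x_k)\ge\Phi(x_k)-L\eta.$$
Since $(4K\kappa+2)L\eta\le\Gamma L\eta=\theta$, we obtain

$$\delta\,\mathcal G_\delta(x_k)\le[\Psi_k+\theta]_+.\tag{9}$$

**Selection.** For $t$ uniform on $[0,1]$, the variable
$$\big\langle\widetilde\nabla_\pi f\big(x_k,\,\hat\pi_Z+t(\hat\pi_{Z_k}-\hat\pi_Z),\,\xi\big),\ \hat\pi_{Z_k}-\hat\pi_Z\big\rangle$$
has mean $F_{Z_k}(x_k)-F_Z(x_k)$ and second moment at most $2|\mathcal S|L^2$. Let $D_k(Z)$ be the median of $\lceil8\log(2^mT/p)\rceil$ averages, each over $\lceil32|\mathcal S|L^2/\theta^2\rceil$ fresh pairs $(t,\xi)$. The same pairs serve all $(k,Z)$.

By Chebyshev's inequality, each average errs by more than $\theta/2$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, all medians are within $\theta/2$ of their targets with probability at least $1-p$. Together with (8), this gives $|\widehat\Psi_k-\Psi_k|\le\theta$.

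By Proposition 2, with probability at least $1-p$ some sampled index has $\Psi_k\le4\theta$. The returned index then has $\Psi_k\le6\theta$. By (9), $\mathcal G_\delta(\hat x)\le7\theta/\delta\le\sqrt\epsilon$.

**Sample count.** The model and the selection each use $\widetilde O(\theta^{-2})=\widetilde O(\delta^{-2}\epsilon^{-1})$ samples. We have $I=O(N)$, $q=O(NL/\sqrt\epsilon)$ and $T=O(NB/(\delta\sqrt\epsilon))$. The tracker therefore uses $\widetilde O(N^3\delta^{-1}\epsilon^{-1})$ draws. ∎

**Remark 2.** To avoid any dependence on $N$, discard the scores and compute $\widehat\Psi_k$ from fresh draws in every round, restarting the tracker with $\alpha=\sqrt\epsilon/720$. Stop if $\widehat\Psi_k\le5\theta$, in which case (9) gives the guarantee. Otherwise take the maximizing move, which lowers $F_{Z_k}(x_k)$ by at least $4\theta$. There are $O(B/\theta)$ rounds, so the total is $\widetilde O(\theta^{-3})$ samples. At the largest radius this is $\widetilde O(\epsilon^{-3})$.

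### B.3 Proof of Theorem 3

**Part (a).** Arjevani et al. (2023, Theorem 3) prove the following. Fix the number of simultaneous queries per draw and a small $\varepsilon$. Then every randomized algorithm needs $\Omega(\varepsilon^{-3})$ draws to reach $\mathbb E\|\nabla F\|\le\varepsilon$ on some high-dimensional $F$ whose initial suboptimality, gradient variance and mean-square smoothness constant are at most one. Take one state, one action and $f=F-\inf F$, and set $\varepsilon=\sqrt{2\epsilon}$.

**Part (b).** Take states $\{0,1\}$, actions $\{a_1,a_2\}$, $\gamma=1/2$ and uniform $\rho$. All transitions are uniform, except that $\mathcal P(1|0,a_2)=\frac12+\nu$ with $\nu\in[0,\frac14]$. The rewards are
$$r(1,\cdot)=1,\qquad r(0,a_2)=\tfrac12,\qquad r_x(0,a_1)=\tfrac12+\psi(x),\qquad\psi(x)=\tfrac12\tanh x.$$

Let $D=V^{x,\star}(1)-V^{x,\star}(0)$. Then $Q^{x,\star}(0,a_1)-Q^{x,\star}(0,a_2)=\psi(x)-\nu D/2$. Moreover, $D=\frac12-\psi(x)$ when $a_1$ is optimal, and $D=1/(2+\nu)$ when $a_2$ is optimal. So the optimal action changes from $a_2$ to $a_1$ at $x_\nu=\frac12\log(1+\nu)$, and $\operatorname{mar}(x)\ge|\psi(x)-\psi(x_\nu)|$. Since $\psi'\ge1/7$ on $[x_\nu-1,x_\nu+1]$, moving away from $x_\nu$ verifies Assumption 4 with $\kappa=7$.

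With $w=\pi(a_1|0)$, $\varphi(t)=\sqrt{1+t^2}$ and $|b|\le1$, let
$$f(x,\pi)=w\,\varphi(x+1)+(1-w)\big(\varphi(x-1)+b\big).$$
Then $\Phi'\ge1/2$ to the right of $x_\nu$, and $\Phi'\le-1/2$ to its left. Hence $\mathcal G_\delta(x)^2\le\epsilon$ forces $|x-x_\nu|\le2\delta\sqrt\epsilon$.

*Transitions.* Take $b=0$ and $\nu\in\{0,10\delta\sqrt\epsilon\}$. The two switching points are more than $4\delta\sqrt\epsilon$ apart, so a successful output identifies $\nu$.

*Draws.* Take $\nu=0$ and $b=\pm4\delta\sqrt\epsilon$. The oracle replaces $b$ by $\xi\in\{-1,1\}$ with mean $b$. At the origin, the left limit, value and right limit of $\Phi$ are $\sqrt2+b$, $\sqrt2+b/2$ and $\sqrt2$. A point with $|x|<\delta$ and $bx\le0$ therefore has $\delta\mathcal G_\delta(x)\ge|b|/2>\delta\sqrt\epsilon$. So a successful output identifies the sign of $b$.

In both cases, one informative sample contributes Kullback–Leibler divergence $O(\delta^2\epsilon)$. Success with probability $2/3$ requires total variation distance at least $1/3$ between the two laws of the observations. The chain rule and Pinsker's inequality give the bounds.

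**Part (c).** Take $d$ states, two actions, uniform transitions and $X=[-\frac12,\frac12]^d$. Set $r_x(s,a_1)=\frac12+x_s$ and $r(s,a_2)=\frac12$. Then $N=2^d$, and moving toward a corner of $X$ verifies Assumption 4 with $\kappa=2\sqrt d$.

Let $w_s=\pi(a_1|s)$, and let $v$ be uniform on $\{0,1\}^d$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the ball of radius $1/4$, with $\chi(0)=1$. Define
$$f=\sum_s(2w_s-1)x_s+d+1-\chi(w-v).$$
Then $\Phi(x)=\|x\|_1+d+1-\mathbf 1[x\in O_v]$, where $O_v$ is the open orthant indexed by $v$.

Every $x\notin O_v$ has $\mathcal G_\delta(x)\ge1$. To see this, move into $O_v$ near the origin if $\|x\|<\delta$, and move toward the origin otherwise. So a successful output identifies $v$. At any query point, the gradient differs from that of the function without $\chi$ for at most one $v$. Hence $t$ evaluations succeed with probability at most $(t+1)/2^d$.

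**Part (d).** In the instance of part (b), take $\psi\equiv0$, $b=0$ and $\nu=\pm\nu_0$. The optimal policy is constant, $\kappa=\Theta(1/\nu_0)$, and $\Phi(x)=\varphi(x\mp1)$. The two sets $\{|\Phi'|\le1/2\}$ are disjoint. The same testing argument shows that $\Omega(\nu_0^{-2})$ transitions are needed. ∎

## Appendix C: Proof of Propositions

### C.1 Proof of Proposition 1

**Case (a).** Each $\pi_\tau^\star$ is continuous in $x$, so the uniform limit $\pi^\star$ is continuous. By Lemma 1 it takes finitely many values. Since $X$ is connected, it is constant. Its support $Z=Z(x)$ is then constant too, so every point is stable.

Let $V_\tau,Q_\tau$ be the optimal regularized values. They satisfy $Q_\tau\ge Q^{x,\star}$ and $V_\tau\le V^{x,\star}+\tau H\log|\mathcal A|$. Therefore
$$\pi_\tau^\star(x)(a|s)=e^{(Q_\tau(s,a)-V_\tau(s))/\tau}\ge|\mathcal A|^{-H}e^{-\Delta_x(s,a)/\tau}.$$
Choose $\tau\le1$ such that the uniform error is at most $|\mathcal A|^{-H}/e$. Then $\Delta_x(i)\ge\tau$ for all $x$ and all $i\notin Z$. Assumption 4 holds with $\kappa=1/\tau$ and $y=x$.

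**Case (b).** Since $M_\pi\mathbf 1=0$, each $c_x^Z$ is affine in $x$. For each stable pattern $Z$, fix a stable point $x_Z$ with that pattern. The entries of $c^Z$ on $Z$ vanish near $x_Z$, so they vanish everywhere.

Let $Z(x)=Z$ and $\lambda\in(0,1]$. At $(1-\lambda)x+\lambda x_Z$, the other entries of $c^Z$ are at least $\lambda\operatorname{mar}(x_Z)$. This point is therefore stable, has pattern $Z$, and has at least that margin. It lies within $\lambda\operatorname{diam}X$ of $x$. There are finitely many patterns, so a single $\kappa$ works.

**Case (c).** The argument follows Spingarn and Rockafellar (1979). Fix a deterministic $\pi$, and let $Y$ be the set of pairs it does not use. The map $b\mapsto(M_\pi b)_Y$ is onto, because changing $b(i)$ for $i\in Y$ changes only coordinate $i$. By Sard's theorem, for almost every $b$, zero is a regular value of every subfamily of $(c^\pi(i))_{i\in Y}$, both on the interior of $X$ and on its boundary sphere. Fix a $b$ for which this holds for all $\pi$.

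Let $C_\pi=\{x\in X:c_x^\pi\ge0\}$, and take $x\in C_\pi$. Regularity gives a direction along which all the entries in $Y$ that vanish at $x$ have positive derivative. If $x$ is on the sphere, take this direction tangent and tilt it slightly inward. The direction can thus be written as $x^\circ-x$ with $x^\circ\in X$.

By continuity, there are $\mu,\lambda_0>0$ such that
$$c^\pi_{z+\lambda(x^\circ-z)}(i)\ge\mu\lambda\qquad\text{for all }i\in Y,\ \lambda\in(0,\lambda_0],\text{ and }z\in C_\pi\text{ near }x.$$
These displaced points are stable, with pattern $Y^c$ and margin at least $\mu\lambda$. Compactness makes $\mu$ and $\lambda_0$ uniform over $x$ and $\pi$. Every stable $z$ lies in some $C_\pi$, and letting $\lambda\to0$ shows that $Z(z)=Y^c$. Assumption 4 follows. ∎

### C.2 Proof of Proposition 2

For each stable pattern $Z$, define the score error $e_k(Z)=h_k(Z)-F_Z(x_k)$, and let $E_k=\max_Ze_k(Z)$. The initial displacement has length at most $2\delta$, so $-2B\le e_0(Z)\le0$.

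**Moves.** A tracker step of length $l\le\alpha/L$ changes each error by at most $\alpha l+Ll^2/2\le\frac32\alpha l$. A whole move therefore changes each error by at most
$$\omega\triangleq3\delta\alpha=\frac\theta{24N}.$$
By (8), a move also satisfies
$$h_{k+1}(Z_{k+1})\le v_k+\theta/2+\omega\le h_k(Z_k)-\theta.\tag{10}$$

**Stalls.** Call a stall *justified* if $\Psi_k\le4\theta$. A justified stall raises $E_k$ by at most $\theta$.

Now consider an unjustified stall, and let $(Z,u)$ attain the minimum in $\Psi_k$. The pattern $Z$ is stable by Lemma 4(a). The stall condition gives $h_k(Z)+\langle g_k(Z),u\rangle>h_k(Z_k)-2\theta$. By (8),
$$e_k(Z)>e_k(Z_k)+\Psi_k-\tfrac52\theta>e_k(Z_k)+\theta.$$
So after the raise, the error of $Z_k$ is still below $E_k$. An unjustified stall does not change $E_k$.

**Counting.** Let $T_m$, $T_s$ and $T_j$ count the moves, stalls and justified stalls. The choices of $T$ and $\omega$ give
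$$\frac{2B+2\omega T}\theta\le\frac T{6N}.\tag{11}$$

By (10), $h_T(Z_T)\le\theta(T_s-T_m)$. Since $f\ge0$, we also have $h_T(Z_T)\ge e_T(Z_T)\ge-2B-\omega T$. By (11), $T_s-T_m\ge-T/6$. As $T_s+T_m=T$, it follows that $T_s\ge5T/12$.

Some stable pattern $Z$ receives at least $T_s/N$ raises. For this pattern,
$$-2B-\omega T+\theta T_s/N\le e_T(Z)\le E_T\le\omega T+\theta T_j.$$
Using (11) again,
$$T_j\ge\frac{5T}{12N}-\frac T{6N}=\frac T{4N}.\qquad∎$$

## Appendix D: Proof of Supporting Results

### D.1 Proof of Lemma 1

Apply (5) with $\pi$ optimal in every state. Since $\rho$ has full support, a policy maximizes the return exactly when it is supported on $Z(x)$. Maximizing discounted entropy over these policies is an entropy-regularized MDP with zero reward and action sets given by $Z(x)$. Its unique solution is the Boltzmann policy of the soft Bellman equation (Nachum et al., 2017), which is (2).

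The set of stable points is open by definition. In any nonempty relatively open set, choose $x$ with $|Z(x)|$ minimal. Continuity of $\Delta$ gives $Z(y)\subseteq Z(x)$ for $y$ near $x$, and minimality forces equality. So $x$ is stable. ∎

### D.2 Proof of Lemma 2

Let $\zeta=\eta/(8mH^2)$ and $n_0=\lceil2\zeta^{-2}(|\mathcal S|+\log(2m/p))\rceil$. The transitions that follow restarts are i.i.d., and each pair occurs with probability at least $\rho_{\min}/|\mathcal A|$. By a Chernoff bound, $O(n_0H|\mathcal A|/\rho_{\min})$ steps supply $n_0$ such transitions for every pair, with probability at least $1-p/2$. We use the first $n_0$ for each pair.

Hoeffding's inequality and a union bound over subsets of $\mathcal S$ show that a row of $\widehat{\mathcal P}$ has $\ell_1$ error above $\zeta$ with probability at most $2^{|\mathcal S|}e^{-n_0\zeta^2/2}\le p/(2m)$.

Suppose all rows have error at most $\zeta$. Contraction of the Bellman operators gives $\|\widehat Q-Q\|_\infty\le H^2\zeta\|r\|_\infty$ for every reward vector $r$, both for fixed policies and for optimal values. The same bound holds for $V$. Since $2H^2\zeta\le\eta/4$, the first two claims follow.

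The operator in (2) is also a $\gamma$-contraction, and $\|W_Z\|_\infty\le H\log|\mathcal A|$. So the logits $\gamma\mathcal PW_Z$ change by at most $H^2\zeta\log|\mathcal A|$. The softmax is 1-Lipschitz in Euclidean norm, which gives
$$\|\hat\pi_Z-\pi_Z\|\le\sqrt m\,H^2\zeta\log|\mathcal A|\le\eta/8.$$
The slack allows $\hat\pi_Z$ to be computed by $\widetilde O(H)$ iterations of (2). ∎

### D.3 Proof of Lemma 3

Let $t=8H\beta\le1/\kappa$ and $R=2\kappa t=\beta/\sigma$. Consider $z\in X$ with $\|z-y\|\le R$. Between $y$ and $z$, the entries with $c_y^\pi(i)<K\beta$ change by at most $\sigma R+HLR^2\le2\beta$. The other entries stay at least $K\beta-2HLR=0$. Thus $c_z^\pi\ge-3\beta$.

Fix $i$ with $c_y^\pi(i)\le\beta$. By (6),
$$\Delta_z(i)\le3\beta+3H\beta<t\qquad\text{whenever }\|z-y\|\le R.$$

Now let $z$ be stable with $\|z-y\|<\kappa t$. Assumption 4 gives a point $z'$ within $R$ of $y$ with $Z(z')=Z(z)$ and $\operatorname{mar}(z')\ge t$. Since $\Delta_{z'}(i)<t$, we must have $i\in Z(z')=Z(z)$. Stable points are dense and $\Delta$ is continuous, so $\Delta_z(i)=0$ whenever $\|z-y\|<\kappa t$. ∎

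### D.4 Proof of Lemma 4

Let $y=x+u\in X$ with $\|u\|\le2\delta$. Lemma 2, Taylor's theorem, (4) and (7) give
$$|\ell_i(u)-c_y^Z(i)|\le\tfrac\eta4(1+2L\delta)+4HL\delta^2\le\eta,$$
$$\|\nabla\hat c_x^Z(i)-\nabla c_y^Z(i)\|\le\tfrac{\eta L}4+4HL\delta\le\tfrac\sigma2.$$

**(a)** For $i\in Z$, these bounds give $|c_y^Z(i)|\le2\eta$ and $\|\nabla c_y^Z(i)\|\le\sigma$. For $i\notin Z$, they give $c_y^Z(i)\ge2K\eta$. Lemma 3 with $\beta=2\eta$ shows that all pairs in $Z$ are optimal near $y$. Hence $\Delta=c^Z$ near $y$, and this is positive off $Z$. So $y$ is stable with pattern $Z$.

**(b)** Let $Z=Z(y)$. Near $y$ we have $c^Z=\Delta$, so the entries on $Z$ vanish on a neighborhood of $y$ in $X$. Because $X$ is convex with nonempty interior, their gradients vanish at $y$. The other entries are at least $4K\eta$ at $y$. The two displayed bounds now verify every condition in $U(x,Z)$.

**(c)** Apply Assumption 4 to $y$ with $t=4K\eta$. By (7), the resulting point lies within $2\delta$ of $x$, so (b) applies. Nonemptiness follows from the density of stable points. ∎

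### D.5 Proof of Lemma 5

Write $x=x_k$, $y=x+u$, $\delta'=\delta/\sqrt m$ and $\beta=4K\eta$. Let $b_j$ be the orthonormal vectors of step 1, and let $\pi$ be the first deterministic optimal policy at $y$ in a fixed ordering. Call $y$ *bad* if some pair $i$ has $c_y^\pi(i)<K\beta$ and $\|\nabla c^\pi_y(i)\|>\sigma$.

If $y$ is not bad, Lemma 3 shows that $y$ is stable with margin above $\beta$. Lemma 2 then shows that step 2 computes $Z=Z(y)$, and the trial succeeds by Lemma 4(b). It remains to bound the probability that $y$ is bad.

**Second differences are small on average.** Let $\phi_{\pi'}(z)=\sum_sV^{z,\pi'}(s)$, and let $\phi=\max_{\pi'}\phi_{\pi'}$ over deterministic policies. With $G=mHL$, each $\phi_{\pi'}$ is $G$-Lipschitz and has a $G$-Lipschitz gradient. Put $t=4\sqrt mK\beta/\sigma$ and
$$S_j=\phi(y+tb_j)+\phi(y-tb_j)-2\phi(y)+Gt^2.$$
Since $\phi\ge\phi_\pi$ with equality at $y$, we have $S_j\ge0$.

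Fix all coordinates of $u$ except the $j$th, which we call $\lambda$. Let $\psi(\lambda)=\phi(y)-\phi(y-tb_j)$, so that $|\psi|\le Gt$. The second difference is $\psi(\lambda+t)-\psi(\lambda)$. Its integral over $[-\delta',\delta']$ equals
$$\int_{\delta'}^{\delta'+t}\psi-\int_{-\delta'}^{-\delta'+t}\psi\le2Gt^2.$$
Thus $\mathbb ES_j\le Gt^2/\delta'+Gt^2\le2Gt^2/\delta'$.

**A bad point has a large second difference.** Suppose $i=(s,a)$ makes $y$ bad. The vector $\nabla c_x^\pi(i)$ lies in the span of the $b_j$, and it is within $2HL\delta\le\sigma/2$ of $\nabla c_y^\pi(i)$. So some $j$ has $|\langle\nabla c_y^\pi(i),b_j\rangle|\ge\sigma/(2\sqrt m)$.

Let $\pi'$ agree with $\pi$, except that it plays $a$ in state $s$. By (5), $\phi_{\pi'}-\phi_\pi=-w\,c^\pi(i)$ for a constant $w\ge1$. Bound $\phi$ below by $\phi_{\pi'}$ at the point $y\pm tb_j$ toward which $c^\pi(i)$ has negative derivative, and by $\phi_\pi$ at the other point. Taylor's theorem gives
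$$S_j\ge w\Big(\frac{t\sigma}{2\sqrt m}-K\beta\Big)\ge K\beta.$$

By Markov's inequality, a union bound over $j$, and (4),
$$\Pr(y\text{ is bad})\le\frac{2mGt^2}{\delta'K\beta}=\frac{128m^{7/2}HLK^2}{\sigma^2}\cdot\frac\eta\delta\le\frac12.\qquad∎$$

### D.6 Proof of Lemma 6

The number of draws follows from the batch sizes. Condition on the model, and fix a pattern and a block of $q$ steps. The error $\mathsf e_j^l$ of copy $l$ is a martingale within the block. Its first increment has conditional second moment at most $\alpha^2/600$, and each later increment has at most $\alpha^2/(600q)$. Let $s_j\le v\triangleq\alpha^2/300$ be the running sum of these bounds.

Then $Y_j^l=2+(\|\mathsf e_j^l\|^2-s_j)/v$ is a supermartingale that starts at 2 and is always at least 1. The copies interact through the path. Given the past, however, their next increments are independent. So $\prod_lY_j^l$ is also a supermartingale, and its mean is at most $2^n$.

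A copy with error above $\alpha/3$ has $Y^l_j>34$. By Markov's inequality, at least half of the copies have such an error with probability at most $(2/\sqrt{34})^n\le e^{-n}$.

Otherwise, more than half of the copies are accurate to $\alpha/3$. Each of them passes the majority test. Any copy that passes is within $2\alpha/3$ of one of them, so its error is at most $\alpha$. A union bound over $\Lambda+1$ steps and at most $2^m$ patterns completes the proof. ∎

### D.7 Proof of Lemma 7

At a stable point, $\nabla\Phi(x)=\nabla_xf(x,\pi_{Z(x)})$. By density, continuity and the finiteness of the set of patterns, every $x$ has some $Z$ with $\nabla\Phi(x)=\nabla_xf(x,\pi_Z)$.

Any sequence $y_j\to x$ has a subsequence along which one pattern serves all the $y_j$. By continuity, the same pattern serves $x$. Assumption 3 makes $\nabla_xf(\cdot,\pi_Z)$ $L$-Lipschitz, so
$$\limsup_{y\to x}\frac{\|\nabla\Phi(y)-\nabla\Phi(x)\|}{\|y-x\|}\le L\qquad\text{for every }x.$$
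A continuous map with this property is $L$-Lipschitz along every segment. ∎
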